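# A Short Proof of Global Convergence for Forward KL Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference fits a posterior approximation by optimization, usually with no guarantee of reaching the best fit. McNamara, Loper and Regier (2024) proved such a guarantee for the expected forward KL divergence: for an exponential family, gradient flow on a two-layer network comes arbitrarily close to the global minimum as the width grows. Their proof controls the neural tangent kernel uniformly throughout training and then compares three flows by Gronwall's inequality. We prove the same theorem without either step. We attach to each finite network an explicit curve in the limiting reproducing kernel Hilbert space, built from the network's own loss gradients. Convexity along this curve gives both the near-optimality of the loss and the existence of its infinite-width limit. The proof uses fewer assumptions and also yields a polynomial bound on the required width.

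## 1 Introduction

Variational inference (VI) approximates a posterior $P(\Theta\mid X)$ by a member $Q(\Theta;\eta)$ of a tractable family. The customary criterion, the evidence lower bound, can have many local optima. Neural posterior estimation (Papamakarios and Murray, 2016; Ambrogioni et al., 2019) uses a different criterion. A network $f(x;\phi)$ outputs $\eta$, and its weights are trained on
$$
L_P(\phi)=\mathbb E_{P(X)}\,\mathrm{KL}\big[P(\Theta\mid X)\,\|\,Q(\Theta;f(X;\phi))\big]. \tag{1}
$$
This parametric objective is the restriction to networks of the functional objective
$$
L(f)=\mathbb E_{P(X)}\,\mathrm{KL}\big[P(\Theta\mid X)\,\|\,Q(\Theta;f(X))\big]. \tag{2}
$$

Let $f_t^p$ be a two-layer network of width $p$ after gradient flow on (1) for time $t$, and let $f^*$ minimize (2). Theorem 1 of McNamara et al. (2024) states that, under regularity conditions, each $\epsilon>0$ admits a time $T$ such that $\lim_{p\to\infty}L(f_T^p)\le L(f^*)+\epsilon$ almost surely.

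In this work, we give a simpler proof of that theorem, including the existence of the limit. The obstacle is that the convexity argument takes place in a reproducing kernel Hilbert space (RKHS) $\mathcal H$, to which a finite network need not belong. The original proof therefore runs a separate flow in $\mathcal H$. That flow and the network generate different gradients, so any discrepancy between them feeds back into the dynamics and must be controlled by a stability analysis.

We instead drive a curve in $\mathcal H$ with the gradients that the network itself generates. We call this curve the *shadow* of the network. There is no feedback: the difference between the network and its shadow is one explicit integral, which can be bounded directly. Section 3 records the consequences of convexity that we need, and Section 4 states the theorem and its two lemmas. Appendices A–D contain the whole proof, which invokes no result of McNamara et al.

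**Related work.** The proof of McNamara et al. (2024) follows the neural tangent kernel (NTK) analyses of Jacot et al. (2018) and Chizat et al. (2019). It uses a uniform law of large numbers, bounds on individual neurons from a double-integral Gronwall inequality, uniform stability of the NTK during training, two auxiliary flows, and two further Gronwall comparisons. We know of no other proof of their statement.

The nearest alternative method compares training with a finite reference network that approximates the target. Daniely (2017) obtains guarantees of this kind for stochastic gradient descent with a zero-initialized output layer and a convex Lipschitz loss. Ji et al. (2021) treat the logistic loss, and E et al. (2020) compare with random feature models for the square loss. A reference network must be constructed, and its loss must be controlled away from the training trajectory. It also gives only an upper bound, so the existence of the width limit needs a separate analysis. Our proof uses no reference network and gets both conclusions from one identity.

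Several of our devices come from elsewhere:

- An auxiliary RKHS iterate driven by the gradients of the actual iterate was used by Dai et al. (2014) for doubly stochastic kernel methods.
- The energy bound in Lemma 2 is implicit in Chizat et al. (2019) and explicit in Boix-Adserà and Littwin (2023).
- Kernels that pair features at two training times appear in Bordelon and Pehlevan (2022).
- Using monotonicity to show that approximate flows form a Cauchy sequence is classical (Brézis, 1973).
- Differentiating the squared distance to $f^*$ is the standard argument for convex gradient flows. McNamara et al. apply it to their limiting flow.

Our contribution is to combine these so that the analysis of the NTK during training becomes unnecessary.

## 2 Background

### 2.1 The Expected Forward KL Objective

Let $X$ take values in $\mathcal X\subseteq\mathbb R^d$ with law $P$, and write $\mathbb E_X$ for expectation under $P$. We use $|\cdot|$ for Euclidean norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(P;\mathbb R^q)$.

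The variational family is a minimal exponential family with densities
$$
\pi_\eta(\theta)=b(\theta)\exp\{\eta^\top S(\theta)-A(\eta)\},
$$
where $\eta$ ranges over the convex natural parameter space $\mathcal Y\subseteq\mathbb R^q$. Put
$$
\ell(x,\eta)=\mathrm{KL}\big[P(\Theta\mid X=x)\,\|\,Q(\Theta;\eta)\big]\ge0,\qquad \ell'=\nabla_\eta\ell,
$$
so that $L(f)=\mathbb E_X\,\ell(X,f(X))$. As in the original theorem, $\ell$ is finite and continuously differentiable in $\eta$.

### 2.2 The Network and Its Limiting Kernel

The scaled two-layer network of width $p$ with activation $\sigma$ is
$$
f(x;\phi)=\frac1{\sqrt p}\sum_{j=1}^p a_j\,\sigma(x^\top w_j),\qquad a_j\in\mathbb R^q,\quad w_j\in\mathbb R^d. \tag{3}
$$
Both layers are trained, so $\phi=(a_j,w_j)_{j\le p}$. Write $f_t=f(\cdot\,;\phi(t))$, and call $r_t(x)=\ell'(x,f_t(x))$ the *residual*. We add a superscript $p$ when the width matters. Gradient flow on $L_P$ is
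$$
\dot\phi(t)=-\mathbb E_X\big[J_\phi f(X;\phi(t))^\top r_t(X)\big]. \tag{4}
$$

Like McNamara et al., we take the flow as given. Precisely, $\phi$ is any locally absolutely continuous curve on $[0,\infty)$ that satisfies (4) for almost every $t$ and whose outputs lie in $\mathcal Y$. Where $\sigma$ is not differentiable, the Jacobian $J_\phi f$ uses any fixed value for $\sigma'$.

At initialization, $a_j=0$ and the $w_j$ are standard Gaussian. The hidden weights then contribute nothing to the Jacobian, so the limiting NTK is $K_\infty=kI_q$, where
$$
k(x,x')=\mathbb E_{w\sim\mathcal N(0,I_d)}\big[\sigma(x^\top w)\,\sigma(x'^\top w)\big]. \tag{5}
$$
Throughout, $\mathcal X$ is compact and $\sigma$ is Lipschitz. We set
$$
C=\mathrm{Lip}(\sigma)\max_{x\in\mathcal X}|x|,\qquad G(w)=|\sigma(0)|+C|w|,\qquad \kappa=\big(\mathbb E_w\,G(w)^4\big)^{1/4}.
$$
Then $|\sigma(x^\top w)|\le G(w)$, so $k$ is continuous and $|k|\le\kappa^2$.

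### 2.3 The Reproducing Kernel Hilbert Space

By (5), $K_\infty$ is positive semidefinite. It therefore has an RKHS $\mathcal H$ of continuous functions $g:\mathcal X\to\mathbb R^q$, in which $v^\top g(x)=\langle g,k(\cdot,x)v\rangle_{\mathcal H}$ for all $v\in\mathbb R^q$. Cauchy–Schwarz gives
$$
\|g\|\le\sup_x|g(x)|\le\kappa\|g\|_{\mathcal H}. \tag{6}
$$
For $r\in L^2$, define $(Kr)(x)=\mathbb E_X[k(x,X)\,r(X)]$. Then $K$ is a bounded map from $L^2$ to $\mathcal H$, and
$$
\langle Kr,g\rangle_{\mathcal H}=\langle r,g\rangle\qquad\text{for all }g\in\mathcal H. \tag{7}
$$
Indeed, by (6) the functional $g\mapsto\langle r,g\rangle$ has norm at most $\kappa\|r\|$ on $\mathcal H$. Taking $g=k(\cdot,x)v$ shows that its Riesz representer is $Kr$.

## 3 Convexity in Function Space

The exponential family enters the proof only through the following standard fact. It is also Lemma 1 of McNamara et al., and we reprove it in Appendix A.

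**Lemma 1.** *For every $x$, the function $\ell(x,\cdot)$ is strictly convex on $\mathcal Y$.*

In particular, a minimizer of $L$ with finite loss is unique up to $P$-null sets. We use convexity in three forms.

**Corollary 1.** *Let $f,g:\mathcal X\to\mathcal Y$ be bounded and measurable, and put $r=\ell'(\cdot,f(\cdot))$ and $\tilde r=\ell'(\cdot,g(\cdot))$. If $|r|\le M$, then*
$$
L(f)+\langle r,g-f\rangle\le L(g). \tag{8}
$$
*If also $|\tilde r|\le M$, then*
$$
\langle r-\tilde r,f-g\rangle\ge0, \tag{9}
$$
$$
|\ell(x,f(x))-\ell(x,g(x))|\le M\,|f(x)-g(x)|\quad\text{for all }x. \tag{10}
$$

## 4 Global Convergence of the Parametric Objective

**Theorem 1.** *Let the networks (3) follow the gradient flow (4), and assume (A1)–(A4) below. Then, almost surely, for every $T>0$ the limit of $L(f_T^p)$ as $p\to\infty$ exists and*
$$
\lim_{p\to\infty}L(f_T^p)\le L(f^*)+\frac{\|f^*\|_{\mathcal H}^2}{2T}. \tag{11}
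$$
*In particular, given $\epsilon>0$, the limit is at most $L(f^*)+\epsilon$ for every $T>\|f^*\|_{\mathcal H}^2/(2\epsilon)$.*

The conditions are as follows. The labels in brackets are the conditions of McNamara et al. that contain them.

- **(A1)** The space $\mathcal X$ is compact and $\sigma$ is Lipschitz, for example the ReLU. [(D1), (D4)]
- **(A2)** We have $a_j(0)=0$, and $w_1(0),w_2(0),\dots$ are independent $\mathcal N(0,I_d)$ vectors, of which the width-$p$ network uses the first $p$. [(D2)]
- **(A3)** There is a constant $M$ with $|r_t^p(x)|\le M$ for all $p$, $t$ and $x$. [(D3), (E4)]
- **(A4)** The minimizer $f^*$ of $L$ belongs to $\mathcal H$. [(E3)]

We take $L(f^*)<\infty$, since otherwise there is nothing to prove. Theorem 1 thus contains the original theorem. It does not require their smoothness condition (E5), their bounds on the two auxiliary flows in (E4), or that $\sigma$ be non-polynomial.

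To describe the proof, collect the hidden features in the vector
$$
\psi_t(x)=p^{-1/2}\big(\sigma(x^\top w_j(t))\big)_{j\le p}\in\mathbb R^p .
$$
The loss can fall by at most its initial value $L(0)$. This limits how far the weights can travel, whatever the width.

**Lemma 2 (Energy).** *Under (A1)–(A4), $L(f_t)$ is finite and nonincreasing in $t$, and for all $x$ and $t$,*
$$
|\psi_t(x)-\psi_0(x)|\le C\sqrt{tL(0)/p}.
$$

Next, let $a(t)$ be the $q\times p$ matrix with columns $a_j(t)$, so that $f_t(x)=a(t)\psi_t(x)$. The output-layer part of (4) reads $\dot a(t)=-\mathbb E_X[r_t(X)\psi_t(X)^\top]$. Integrating from $a(0)=0$ gives the exact formula
$$
f_t(x)=-\int_0^t\mathbb E_X\big[\psi_t(x)^\top\psi_s(X)\;r_s(X)\big]\,ds. \tag{12}
$$
We define the shadow by replacing the inner product of features with $k$ and keeping the same residuals:
$$
h_t(x)=-\int_0^t\mathbb E_X\big[k(x,X)\;r_s(X)\big]\,ds. \tag{13}
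$$
By (A3) and bounded convergence, $s\mapsto r_s$ is continuous in $L^2$. Hence $h_t=-\int_0^tKr_s\,ds$ is a continuously differentiable curve in $\mathcal H$ with $h_0=0$. By (7),
$$
\langle\dot h_t,g\rangle_{\mathcal H}=-\langle r_t,g\rangle\qquad\text{for all }g\in\mathcal H. \tag{14}
$$
Subtracting (13) from (12) shows that a wide network stays near its shadow.

**Lemma 3 (Shadowing).** *Let $\delta_p(T)=\sup_{t\le T}\|f_t^p-h_t^p\|$. Under (A1)–(A4), almost surely $\delta_p(T)\to0$ as $p\to\infty$, for every $T>0$.*

Lemmas 2 and 3 are proved in Appendices B and C. Appendix D then proves the theorem by using (14) twice. Differentiating $\|h_t^p-f^*\|_{\mathcal H}^2$ gives the bound, and differentiating $\|h_t^p-h_t^n\|_{\mathcal H}^2$ for two widths $p$ and $n$ gives the existence of the limit.

The same estimates have two further consequences, proved in Appendix E. Neither is needed for Theorem 1.

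**Corollary 2.** *Assume (A1)–(A4).*

*(i) Fix $p$, $T>0$ and $\alpha\in(0,1)$, and put $\rho=C\sqrt{TL(0)/p}$. With probability at least $1-\alpha$, for all $t\ge T$,*
$$
L(f_t^p)\le L(f^*)+\frac{\|f^*\|_{\mathcal H}^2}{2T}+\frac{M^2T}{\alpha}\Big(\frac{\kappa^2}{\sqrt p}+2\kappa\rho+\rho^2\Big).
$$

*(ii) Almost surely, $f_t^p$ converges in $L^2$, uniformly on bounded time intervals, to a nonrandom curve $g_t\in\mathcal H$. If $\mathcal Y=\mathbb R^q$, this curve solves the kernel gradient flow $\dot g_t=-K\ell'(\cdot,g_t(\cdot))$ with $g_0=0$.*

By (i), with the other constants fixed, a time of order $\epsilon^{-1}$ and a width of order $\epsilon^{-5}$ suffice for excess loss $\epsilon$. The Gronwall comparisons in the original proof carry factors exponential in $T$.

## 5 Example

The conditions can be checked by hand for the toy model in Section 5.1 of McNamara et al. There $\Theta$ is uniform on $[0,2\pi]$, $Z\sim\mathcal N(0,\tau^2)$ is independent of $\Theta$, and $X=(\cos(\Theta+Z),\sin(\Theta+Z))$. The activation is the ReLU. The family is von Mises, with $S(\theta)=(\cos\theta,\sin\theta)$ and $\mathcal Y=\mathbb R^2$, where $\eta=0$ gives the uniform law.

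Conditions (A1) and (A2) hold by construction. The gradient of the loss is
$$
\ell'(x,\eta)=\mathbb E_{Q(\Theta;\eta)}S(\Theta)-e^{-\tau^2/2}x,
$$
so (A3) holds with $M=2$. This gradient vanishes at $f^*(x)=cx$, where $c$ is the von Mises concentration whose mean resultant length is $e^{-\tau^2/2}$.

Since $\sigma(u)-\sigma(-u)=u$, we have $k(x,x')-k(x,-x')=\tfrac12x^\top x'$. Linear maps therefore belong to $\mathcal H$, which gives (A4). The reproducing property gives $\|f^*\|_{\mathcal H}^2=8c^2$, so the limiting excess loss at time $T$ is at most $4c^2/T$.

## 6 Discussion

Global convergence in this setting follows from three facts. The loss is nonnegative, so the features of a wide network barely move. The initial feature kernel obeys the law of large numbers. The loss is convex in the network output. The NTK is needed only to identify the space $\mathcal H$, and the limiting kernel flow is obtained afterwards as a consequence.

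We retain the main restrictions of the original theorem. Time is continuous, the flow is assumed to exist with bounded residuals, and the output layer starts at zero. The last restriction is what produces (12). We do not recover the uniform convergence of the NTK, which is an intermediate result of McNamara et al. and not part of their theorem. We also do not claim that the width in Corollary 2 is optimal.

## References

Ambrogioni, L., Güçlü, U., Berezutskaya, J., van den Borne, E., Güçlütürk, Y., Hinne, M., Maris, E., and van Gerven, M. (2019). Forward amortized inference for likelihood-free variational marginalization. In *International Conference on Artificial Intelligence and Statistics*.

Boix-Adserà, E. and Littwin, E. (2023). Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.

Bordelon, B. and Pehlevan, C. (2022). Self-consistent dynamical field theory of kernel evolution in wide neural networks. In *Neural Information Processing Systems*.

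Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. In *Neural Information Processing Systems*. arXiv:1812.07956.

Dai, B., Xie, B., He, N., Liang, Y., Raj, A., Balcan, M.-F., and Song, L. (2014). Scalable kernel methods via doubly stochastic gradients. In *Neural Information Processing Systems*. arXiv:1407.5599.

Daniely, A. (2017). SGD learns the conjugate kernel class of the network. In *Neural Information Processing Systems*. arXiv:1702.08503.

E, W., Ma, C., and Wu, L. (2020). A comparative analysis of optimization and generalization properties of two-layer neural network and random feature models under gradient descent dynamics. *Science China Mathematics*, 63. arXiv:1904.04326.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. In *Neural Information Processing Systems*.

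Ji, Z., Li, J. D., and Telgarsky, M. (2021). Early-stopped neural networks are consistent. In *Neural Information Processing Systems*. arXiv:2106.05932.

McNamara, D., Loper, J., and Regier, J. (2024). Globally convergent variational inference. In *Neural Information Processing Systems*. arXiv:2501.08201.

Papamakarios, G. and Murray, I. (2016). Fast $\epsilon$-free inference of simulation models with Bayesian conditional density estimation. In *Neural Information Processing Systems*.

Serrin, J. and Varberg, D. E. (1969). A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. *American Mathematical Monthly*, 76:514–520.

## Appendix A: Convexity

*Proof of Lemma 1.* Let $\eta=\lambda\eta_1+(1-\lambda)\eta_2$, where $\eta_1\ne\eta_2$ and $0<\lambda<1$. Hölder's inequality applied to $e^{A(\eta)}=\int b\,e^{\eta^\top S}\,d\theta$ gives
$$
\Delta:=\lambda A(\eta_1)+(1-\lambda)A(\eta_2)-A(\eta)\ge0.
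$$
Equality would make $(\eta_1-\eta_2)^\top S$ constant almost everywhere on $\{b>0\}$, which minimality excludes. So $\Delta>0$. Since $\log\pi_\eta=\lambda\log\pi_{\eta_1}+(1-\lambda)\log\pi_{\eta_2}+\Delta$, the definition of the KL divergence gives
$$
\ell(x,\eta)=\lambda\ell(x,\eta_1)+(1-\lambda)\ell(x,\eta_2)-\Delta.\qquad\square
$$

*Proof of Corollary 1.* A convex function lies above its tangents, so for every $x$,
$$
r(x)^\top\big(g(x)-f(x)\big)\le\ell(x,g(x))-\ell(x,f(x))\le\tilde r(x)^\top\big(g(x)-f(x)\big).
$$
Integrating the first inequality gives (8). Comparing the two outer terms and integrating gives (9). Bounding the outer terms by Cauchy–Schwarz gives (10). $\square$

## Appendix B: Energy Dissipation

We first note that the kinks of $\sigma$ do not affect the chain rule. Let $z$ be an absolutely continuous real function, and let $N$ be the null set on which $\sigma$ is not differentiable. Then $\dot z=0$ almost everywhere on $z^{-1}(N)$. For the ReLU, $N=\{0\}$, and this holds because zeros of $z$ at which $\dot z\ne0$ are isolated. For a general null set it is a classical fact (Serrin and Varberg, 1969). Wherever $\dot z=0$, the Lipschitz property gives $\frac d{dt}\sigma(z)=0$. Hence $\frac d{dt}\sigma(z)=\sigma'(z)\dot z$ almost everywhere.

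*Proof of Lemma 2.* Taking $f=f_0=0$ and $g=f^*$ in (8) gives $L(0)\le L(f^*)+M\|f^*\|<\infty$.

For each $x$, the map $t\mapsto f_t(x)$ is locally absolutely continuous. By (10), so is $t\mapsto\ell(x,f_t(x))$, and its derivative is $r_t(x)^\top J_\phi f(x;\phi(t))\,\dot\phi(t)$ almost everywhere. The residual and the Jacobian are bounded for $x\in\mathcal X$ and bounded $t$. Fubini's theorem and (4) therefore give
$$
L(f_t)=L(0)-\int_0^t|\dot\phi(s)|^2\,ds .
$$
Thus $L(f_t)$ is nonincreasing. Since $L\ge0$, Cauchy–Schwarz gives
$$
|\phi(t)-\phi(0)|^2\le t\int_0^t|\dot\phi(s)|^2\,ds\le tL(0).
$$
Finally,
$$
|\psi_t(x)-\psi_0(x)|^2\le\frac{C^2}p\sum_{j=1}^p|w_j(t)-w_j(0)|^2\le\frac{C^2\,tL(0)}p.\qquad\square
$$

## Appendix C: The Shadow of the Network

*Proof of Lemma 3.* Define three quantities that depend only on the initialization:
$$
k_p(x,x')=\psi_0(x)^\top\psi_0(x'),\qquad e_p=\|k_p-k\|_{L^2(P\otimes P)},\qquad B_p=\Big(\frac1p\sum_{j=1}^pG(w_j(0))^2\Big)^{1/2}.
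$$
Then $|\psi_0(x)|\le B_p$. Put $\rho_p=C\sqrt{TL(0)/p}$. By Lemma 2, for all $s,t\le T$,
$$
|\psi_t(x)^\top\psi_s(x')-k_p(x,x')|\le2B_p\rho_p+\rho_p^2 .
$$
Subtract (13) from (12) and use $|r_s|\le M$. For $t\le T$, this gives
$$
|f_t(x)-h_t(x)|\le MT\big(\mathbb E_X|k_p(x,X)-k(x,X)|+2B_p\rho_p+\rho_p^2\big).
$$
Taking $L^2$ norms in $x$ and applying Jensen's inequality,
$$
\delta_p(T)\le MT\big(e_p+2B_p\rho_p+\rho_p^2\big). \tag{15}
$$

By the strong law of large numbers, $B_p$ converges almost surely, so $B=\sup_pB_p<\infty$. By the same law, $k_p(x,x')\to k(x,x')$ almost surely for each fixed pair $(x,x')$. Fubini's theorem then shows that, almost surely, this convergence holds for $P\otimes P$-almost every pair. Since $|k_p|\le B^2$, bounded convergence gives $e_p\to0$.

The exceptional null set does not depend on $T$. As $\rho_p\to0$ for each $T$, the lemma follows from (15). $\square$

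## Appendix D: Proof of Theorem 1

Work on the probability-one event of Lemma 3. Fix $T>0$ and write $\delta_p=\delta_p(T)$.

**The bound.** For $t\le T$, apply (14), then (8), and then the monotonicity of the loss from Lemma 2:
$$
\begin{aligned}
\frac d{dt}\,\frac12\|h_t^p-f^*\|_{\mathcal H}^2
&=\langle r_t^p,f^*-f_t^p\rangle+\langle r_t^p,f_t^p-h_t^p\rangle\\
&\le L(f^*)-L(f_t^p)+M\delta_p\\
&\le L(f^*)-L(f_T^p)+M\delta_p .
\end{aligned}
$$
Because $h_0^p=0$, the integral of the left side over $[0,T]$ is at least $-\frac12\|f^*\|_{\mathcal H}^2$. Hence
$$
L(f_T^p)\le L(f^*)+\frac{\|f^*\|_{\mathcal H}^2}{2T}+M\delta_p. \tag{16}
$$

**The limit.** Take two widths $p$ and $n$. For $t\le T$, apply (14) to both shadows and then use (9):
$$
\begin{aligned}
\frac d{dt}\,\frac12\|h_t^p-h_t^n\|_{\mathcal H}^2
&=-\langle r_t^p-r_t^n,\;h_t^p-h_t^n\rangle\\
&\le-\langle r_t^p-r_t^n,\;f_t^p-f_t^n\rangle+2M(\delta_p+\delta_n)\\
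&\le2M(\delta_p+\delta_n).
\end{aligned}
$$
Both shadows start at zero, so
$$
\sup_{t\le T}\|h_t^p-h_t^n\|_{\mathcal H}^2\le4MT(\delta_p+\delta_n). \tag{17}
$$
By (10), the triangle inequality and (6),
$$
|L(f_T^p)-L(f_T^n)|\le M\|f_T^p-f_T^n\|\le M\Big(\delta_p+\delta_n+2\kappa\sqrt{MT(\delta_p+\delta_n)}\Big).
$$
Since $\delta_p\to0$, the sequence $L(f_T^p)$ is Cauchy and so has a limit. Letting $p\to\infty$ in (16) gives (11). $\square$

## Appendix E: Finite Widths and the Limiting Flow

*Proof of Corollary 2.* (i) Here $\mathbb E$ denotes expectation over the initialization. The value $k_p(x,x')$ is an average of $p$ independent terms, each with mean $k(x,x')$ and second moment at most $\kappa^4$. Hence $\mathbb E\,e_p\le\kappa^2/\sqrt p$. Also $\mathbb E\,B_p\le\kappa$. Apply Markov's inequality to the right side of (15) and substitute the result into (16). Lemma 2 extends the bound from time $T$ to all later times.

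(ii) By (17), $h_t^p$ converges in $\mathcal H$ to some $g_t$, uniformly on bounded intervals. By Lemma 3 and (6), $f_t^p\to g_t$ in $L^2$ with the same uniformity. The derivation of (17) also applies to two networks with different initial weights. Therefore $g$ is the same for all initializations in the event of Lemma 3.

Suppose $\mathcal Y=\mathbb R^q$. For each $s$, continuity of $\ell'$ in $\eta$ gives $r_s^p\to\ell'(\cdot,g_s(\cdot))$ in $P$-measure, and hence in $L^2$ by (A3). Bounded convergence in (13) now yields
$$
g_t=-\int_0^tK\ell'(\cdot,g_s(\cdot))\,ds.\qquad\square
$$
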